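\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ls}{\log^{*}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A $\log^*$ Law for Best Arm Identification with\\ Decreasing Variance and Revisable Answers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study best arm identification with $K$ Gaussian arms whose variance in round $t$ is $\sigma^2/t$. The learner pays $1$ per round and $c$ per sample. For gap $\Delta$ and error probability $\delta$, Roychowdhury et al.\ gave policies whose cost grows as $(\sigma/\Delta)\sqrt{cK\ln(1/\delta)}$. We show that this growth comes from making the answer irrevocable. Suppose the learner may post an answer and go on checking it, paying for every sample but for time only until the answer stops changing. With the same guarantee on the final answer, the optimal cost is $(1+o(1))\,cK\log^*(1/\delta)$, where $\log^*$ is the iterated logarithm. We determine the minimax cost up to universal constants for all $K,c,\sigma,\Delta$ and $\delta\le1/8$, and attain it without knowledge of $\Delta$. We also find the optimal order in $\delta$ for every nonincreasing positive variance schedule; it is never bounded. The same law governs ordinary regret, where the Lai--Robbins rate $\ln T$ becomes $\log^*T$.
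\end{abstract}

\section{Introduction}
A firm wants to adopt the best of $K$ products, and it can buy reports from reviewers whose judgment improves with experience. Delay is expensive, so the firm would like to adopt a product early. It need not close the file on that day, however. It can order a few more reports later, when they are far more accurate, and switch in the rare event that they contradict its choice. How often must it check?

Roychowdhury, Reddy, Jagannathan and Moharir \cite{source} modeled such reviewers by a bandit with fixed means and variance $\sigma^2/t$. Their learner announces an arm once, at termination, and its cost is the time of this announcement plus $c$ times the number of samples. We keep their reward model and their fixed-confidence requirement, and we allow announcements to be revised. Time is charged up to the announcement that turns out to be final. For their two policies this is the same cost as before. We ask how far their guarantees can then be improved.

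\subsection{Analytical Challenges and Contributions}
A single sample taken around round $\ln(1/\delta)$ can carry all the evidence needed about an arm. The usual lower bound on total information therefore does not force the number of samples to grow. But a learner that postpones its only check for so long pays dearly whenever its first answer is wrong. A check in round $t$ leaves an error probability of about $e^{-t}$, so the next one can wait until about round $e^t$, and no longer. Our contributions are as follows.
\begin{enumerate}
\item[(a)] We determine the minimax cost up to universal constants (Theorem~\ref{thm:minimax}). For $c=1$ it is $O(\sigma\sqrt K/\Delta+K\ls(1/\delta))$. The logarithms that multiply $\sigma\sqrt K/\Delta$ in both theorems of \cite{source} disappear. The lower bound holds when $\Delta$ is known, and the matching policy does not use $\Delta$.
\item[(b)] We determine the optimal order in $\delta$ for every nonincreasing variance schedule (Theorem~\ref{thm:general}). For polynomial decay we obtain the exact leading term $cK\ls(1/\delta)$ (Theorem~\ref{thm:exact}). These rates are attainable even if revisions are allowed only with a fixed, arbitrarily small probability.
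\item[(c)] We show that the same rates are optimal for cumulative regret (Theorem~\ref{thm:regret}).
\end{enumerate}
Revision is essential to (a) and (b). If time is charged until termination, the factor $\sqrt{\ln(1/\delta)}$ cannot be improved (Proposition~\ref{prop:commit}).

\subsection{Related Works}
The closest work is \cite{source}. For $cK\ge1$, its known-gap policy WTCS has cost of order $(\sigma/\Delta)\sqrt{cK\ln(K/\delta)}$. The bound for its gap-free policy PS-WSE has $\ln(\sigma^2/(c\delta\Delta^2))$ in place of $\ln(K/\delta)$. Lower bounds are left open there. For stationary rewards, the sample complexity is of order $\ln(1/\delta)$ \cite{kcg}, and it is now known on every Gaussian instance up to constants \cite{akl}.

The distinction between holding the right answer and having verified it is studied by Katz-Samuels and Jamieson \cite{ksj}; see also \cite{jdk}. There the rewards are stationary and a sample is taken in every round, so the timing of checks does not arise. Our first policy selects and then verifies, as in \cite{karnin}. Its subroutine is a form of median elimination and sequential halving \cite{emm,kks}, with faster elimination when rounds are scarce, as in \cite{aaak}. An iterated logarithm also appears in \cite{aaak}, where $\ls K$ counts rounds of adaptivity. Our second policy weights samples by their precision, as PS-WSE does.

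Our lower bounds apply the change-of-measure method of Lai and Robbins \cite{lr} along a sequence of checkpoints. For regret with time-varying noise, the variance-aware bounds of \cite{zg,zhao} are polylogarithmic in the horizon when the variance decays as $1/t$ or faster. Theorem~\ref{thm:regret} gives the exact growth for $K$ Gaussian arms. Noise that vanishes near the optimal action, rather than with time, is treated in \cite{lt}.

\section{Problem Setup and Preliminaries}
There are $K\ge2$ arms, with independent rewards $X_{k,t}\sim\mathcal N(\mu_k,1/p(t))$. The precision $p$ is known, positive, finite and nondecreasing. The model of \cite{source} is $p(t)=t/\sigma^2$. An \emph{instance} is a vector $\nu=(\mu_1,\dots,\mu_K)\in\mathbb R^K$ with a unique best arm $k^*$. Put $\Delta_k=\mu_{k^*}-\mu_k$ and $\Delta=\min_{k\ne k^*}\Delta_k$.

In round $t$, a possibly randomized policy samples any subset of the arms, once each. It then posts an answer $a_t\in\{1,\dots,K,\perp\}$, where $\perp$ means no answer, and decides whether to terminate. Let $\tau$ be the termination time and $\eta$ the total number of samples. After $\tau$, nothing is sampled and $a_t=a_\tau$. The \emph{settling time} is
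\[
\rho=\min\{t\ge1: a_s=a_\tau\text{ for all }s\ge t\}.
\]
The cost in \cite{source} and the \emph{settling cost} studied here are, respectively,
\[
\mathcal C=\tau+c\eta,\qquad \cS=\rho+c\eta,\qquad c>0.
\]
They agree for a policy that posts only at termination. The class $\Pi(\delta)$ consists of the policies that, on every instance, terminate almost surely and have $\PP(a_\tau\ne k^*)\le\delta$. The larger class $\Pi_\Delta(\delta)$ requires this only on instances with gap exactly $\Delta$.

Let $\mathcal F_t$ be the history through round $t$. Let $N_k(t)$ count the samples of arm $k$ by then, and write $N_k=N_k(\tau)$. Summing over the rounds $s\le t$ in which $k$ is sampled, define
\[
I_k(t)=\sum_s p(s),\qquad W_k(t)=\sum_s p(s)(X_{k,s}-\mu_k).
\]
The precision-weighted mean is $\hat\mu_k(t)=\mu_k+W_k(t)/I_k(t)$. Conditioning round by round gives
\begin{equation}\label{eq:mart}
\E\exp\big(\theta W_k(t)-\theta^2I_k(t)/2\big)=1\qquad(\theta\in\mathbb R).
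\end{equation}
Real time arguments, including those of $p$, are rounded down. Finally, $\ls x=0$ for $x\le1$, and $\ls x=1+\ls(\ln x)$ for $x>1$.

\section{Algorithms and Performance Guarantees}
We first record what is possible without revision. The proof is a routine change of measure.

\begin{proposition}\label{prop:commit}
Let $p(t)=t/\sigma^2$ and $\delta\le1/8$. On the instance $(\Delta,0,\dots,0)$, every policy in $\Pi_\Delta(\delta)$ satisfies
\[
\E\tau\cdot\E\eta\ge\frac{K\sigma^2\ln(1/\delta)}{4096\,\Delta^2},\qquad\text{and hence}\qquad
\E\,\mathcal C\ge\frac{\sigma}{32\Delta}\sqrt{cK\ln(1/\delta)}.
\]
\end{proposition}

\subsection{The Minimax Cost for Variance $\sigma^2/t$}
Our first policy uses a subroutine $\mathrm{Knockout}(n,h)$, where $n$ and $h$ are positive integers. It has $R=\lceil(\log_2K)/h\rceil$ stages of $n$ consecutive rounds. In each round of stage $r$ it samples every surviving arm. It then keeps the $K_r=\lceil K2^{-rh}\rceil$ survivors with the largest $Y_k^r$, the plain average of the $rn$ rewards of arm $k$ in this run. It returns the last survivor $w$ and the margin
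\[
M=\min_{k\ne w}\big(Y_w^{r_k}-Y_k^{r_k}\big)\ge0,
\]
where $r_k$ is the stage at which $k$ was removed.

The policy, Select Then Audit (STA), works in epochs. An epoch selects and posts a candidate, then audits it at rapidly increasing times. A large margin lets it skip audits, and a failed audit starts a new epoch. Algorithm~\ref{alg:sta} gives the definition, in which
\[
\kappa=1+cK,\qquad \lambda=cK+\log_2K.
\]
We have not tried to optimize the constants.

\begin{algorithm}
\caption{Select Then Audit (STA)}\label{alg:sta}
\begin{algorithmic}[1]
\STATE Input: $c,K,\sigma,\delta$. Set $s\gets\lceil\kappa\rceil$.
\FOR{epoch $q=1,2,\dots$}
\STATE Set $n=\lceil s/\lambda\rceil$, $h=\lceil\lambda/s\rceil$ and $L=q+\lceil\ln(1/\delta)\rceil$.
\STATE Set $v_0=1$ and $v_{i+1}=16\min(2^{v_i},L)$, up to the first index $\ell$ with $v_\ell\ge L$. Set $J_i=nsv_i^2/\sigma^2$.
\STATE \emph{Level $i$} means: wait until round $sv_i^3$ has ended, then run $\mathrm{Knockout}(\lceil n/v_i\rceil,h)$.
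\STATE Run level $0$ and post its winner $a$ until further notice. Set $i\gets1$.
\LOOP
\STATE Run level $i$, obtaining $(w,M)$. Set $Z=J_iM^2$.
\STATE If $w\ne a$ or $Z<256\max(v_i,h)$, the level \emph{fails}: set $s\gets5sv_i^3$ and go to the next epoch.
\STATE If $i=\ell$, terminate with answer $a$.
\STATE Set $i$ to the least $j\le\ell$ with $256v_j>Z$, or to $\ell$ if there is none.
\ENDLOOP
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:minimax}
Let $p(t)=t/\sigma^2$ and $\delta\le1/8$, and define
\[
\Phi=1+cK+\frac{\sigma}{\Delta}\sqrt{cK+\ln K}
+cK\left(\ls\frac1\delta-\ls\frac{(1+cK)\Delta^2}{\sigma^2}\right)_+ .
\]
There is a universal constant $C$ for which the following hold.
\begin{enumerate}
\item[(a)] Every policy in $\Pi_\Delta(\delta)$ has $\E\cS\ge\Phi/C$ on some instance with gap $\Delta$.
\item[(b)] STA belongs to $\Pi(\delta)$ and has $\E\cS\le C\Phi$ on every instance with gap $\Delta$.
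\end{enumerate}
\end{theorem}

In particular, knowledge of the gap is worth at most a constant factor. There is not even a $\ln\ln(1/\Delta)$ penalty.

\subsection{Arbitrary Variance Schedules}
In this subsection and the next, implied constants may depend on everything except $\delta$ and $T$. For $d>0$, define
\[
f_d(x)=x+d\,p(e^x),\qquad \Lambda_d(T)=\min\{n\ge0:f_d^{\,n}(0)\ge\ln T\},\qquad\Lambda=\Lambda_1,
\]
where $f_d^{\,n}$ is the $n$th iterate. Informally, evidence $x$ lasts until round $e^x$, when a new sample raises it to $f_d(x)$.

Our second policy, Sample When in Doubt (SWD), has a parameter $\gamma\in(0,1/2]$. It always samples all arms together, so the $I_k(t)$ have a common value $I(t)$. Let $\hat\Delta_t$ be the difference between the two largest $\hat\mu_k(t)$, and set
\[
Z_0=0,\qquad Z_t=I(t)\hat\Delta_t^2,\qquad \beta(t,\epsilon)=16\ln(4Kt^5/\epsilon).
\]
Call round $t$ \emph{doubtful} if $Z_{t-1}\le2\beta(t,\gamma)$. Starting from the answer $\perp$, SWD does the following in round $t$.
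\begin{enumerate}
\item[1.] It samples all arms if the round is doubtful or if $p(t)\ge\ln(1/\delta)$.
\item[2.] It posts the empirically best arm if $Z_t>\beta(t,\gamma)$, and otherwise keeps its previous answer.
\item[3.] It terminates if $Z_t>\beta(t,\delta)$.
\end{enumerate}

\begin{theorem}\label{thm:general}
Fix $p$ and $\gamma$, and let $\delta\le\gamma$ tend to $0$.
\begin{enumerate}
\item[(a)] SWD belongs to $\Pi(\delta)$, and with probability at least $1-\gamma$ it never posts a wrong arm. On every instance it has $\E\rho=O(1)$ and $\E\eta=O(\Lambda(1/\delta))$.
\item[(b)] Any family $\pi_\delta\in\Pi(\delta)$ with $\E\rho=O(\Lambda(1/\delta))$ on every instance has $\E\eta=\Omega(\Lambda(1/\delta))$ on every instance.
\end{enumerate}
\end{theorem}

So the optimal order of $\E\cS$ is $\Lambda(1/\delta)$. The condition in (b) plays the role of consistency in \cite{lr}. It excludes, for example, a policy that guesses arm $1$ and checks only very late, which is cheap only when the guess is right.

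\begin{theorem}\label{thm:exact}
Let $p(t)=t^\alpha/\sigma^2$ with $\alpha>0$. Then $\Lambda(T)=\ls T+O(1)$. On every instance, SWD satisfies
\[
\E\cS\le cK\ls(1/\delta)+O(1),\qquad \E\tau\le(\sigma^2\ln(1/\delta))^{1/\alpha}+O(1).
\]
On every instance with a unique second-best arm, every family as in Theorem~\ref{thm:general}(b) satisfies
\[
\E\cS\ge cK\big(\ls(1/\delta)-\ls\ls(1/\delta)\big)-O(1).
\]
\end{theorem}

The leading term depends on neither the gaps nor $\sigma$. For $\alpha=1$, SWD terminates after $O(\ln(1/\delta))$ rounds on average. By Proposition~\ref{prop:commit}, this is optimal within a factor $O(\ls(1/\delta))$ among policies that use so few samples.

\subsection{Cumulative Regret}
Suppose instead that exactly one arm is pulled in each round, forever. The regret is $\mathrm{Reg}(T)=\sum_k\Delta_k\E N_k(T)$. Call a policy \emph{consistent} if $\mathrm{Reg}(T)=O(\sqrt T)$ on every instance. Weighted UCB, the precision-weighted form of the rule in \cite{acf}, first pulls each arm once. Afterwards, in round $t+1$, it pulls an arm maximizing $\hat\mu_k(t)+\frac12\sqrt{\beta(t,1/2)/I_k(t)}$.

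\begin{theorem}\label{thm:regret}
On every instance, every consistent policy has regret $\Omega(\Lambda(T))$, and weighted UCB has regret $O(\Lambda(T))$. If $p(t)=t^\alpha/\sigma^2$ with $\alpha>0$, both bounds are $(1+o(1))\big(\sum_k\Delta_k\big)\ls T$.
\end{theorem}

\section{Examples}
For $p(t)=(1+\ln t)^\alpha$, the increment $f_1(x)-x$ is of order $(1+x)^\alpha$. Counting iterations gives the first four entries below, and Theorem~\ref{thm:exact} gives the last. Each entry is the optimal order of the regret at horizon $T$, and also of the settling cost at $\delta=1/T$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
Variance in round $t$ & Order of $\Lambda(T)$\\ \hline
constant & $\ln T$\\
$(1+\ln t)^{-\alpha}$, $0<\alpha<1$ & $(\ln T)^{1-\alpha}$\\
$(1+\ln t)^{-1}$ & $\ln\ln T$\\
$(1+\ln t)^{-\alpha}$, $\alpha>1$ & $\ln\ln\ln T$\\
$t^{-\alpha}$, $\alpha>0$ & $\ls T$
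\end{tabular}
\end{center}
The first row shows that revision does not improve the order in $\delta$ for stationary rewards. At the other extreme, every iterate $f_1^{\,n}(0)$ is finite, so $\Lambda(T)\to\infty$ however fast the variance decays.

\section{Proofs}
We use three elementary facts about $\ls$.
\begin{enumerate}
\item[(L1)] For $x,y>0$, we have $\ls(x+1)\le1+\ls x$ and $\ls(xy)\le1+\max(\ls x,\ls y)$. Indeed, $z+1$ and $z^2$ are at most $e^z$ for $z>0$.
\item[(L2)] If $b\ge1$, $y_i\ge1$ and $y_{i+1}\le e^{by_i}$ for all $i$, then $\ls y_{i+1}\le i+\ls(2by_1)$. Indeed, $z_i=2by_i$ satisfies $z_{i+1}\le z_ie^{z_i/2}\le e^{z_i}$.
\item[(L3)] If $b>0$, $y_i\to\infty$ and $y_{i+1}\ge e^{by_i}$ for large $i$, then $\ls y_i\ge i-O(1)$. Indeed, $z_i=by_i/2$ eventually satisfies $z_{i+1}\ge e^{z_i}$.
\end{enumerate}

\subsection{Change of Measure and Checkpoints}
In this subsection, $\nu'$ is obtained from $\nu$ by adding $D\ne0$ to the mean of arm $k$. The corresponding laws are $\PP$ and $\PP'$. The first lemma does not require unique best arms.

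\begin{lemma}\label{lem:com}
If $G\in\mathcal F_t$ and $D^2I_k(t)\le v$ on $G$, then $\PP(G)^2\le e^v\,\PP'(G)$.
\end{lemma}
\begin{IEEEproof}
On $\mathcal F_t$, the likelihood ratio $\mathcal L=d\PP/d\PP'$ equals $\exp(-DW_k(t)+D^2I_k(t)/2)$. By \eqref{eq:mart}, $\E[\mathcal L\mathbf 1_G]\le e^v$. By Cauchy--Schwarz, $\PP(G)^2=(\E'[\mathcal L\mathbf 1_G])^2\le\PP'(G)\,\E[\mathcal L\mathbf 1_G]$.
\end{IEEEproof}

Given checkpoints $1\le t_1<t_2<\cdots$, let $G_i\in\mathcal F_{t_i}$ be the event that $i$ is the first index with $N_k(t_i)<i$. On $G_i$, arm $k$ has at most $i-1$ samples by round $t_i$, and for each $j<i$ its $j$th sample is taken by round $t_j$. Since $p$ is nondecreasing,
\begin{equation}\label{eq:first}
I_k(t_i)\le\sum_{j<i}p(t_j)\qquad\text{on }G_i.
\end{equation}

\begin{lemma}\label{lem:check}
Let $\nu$ and $\nu'$ be instances with different best arms. Suppose that on both, a policy errs with probability at most $\delta$ and has $\E\rho\le B$. Let $t_1\ge1$ and $t_{i+1}=t_i\exp(D^2p(t_i))$. If $t_m\le B/\delta$, then
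\[
\PP(N_k<m)\le\delta+B/t_1+m\sqrt{2B/t_1}.
\]
\end{lemma}
\begin{IEEEproof}
Let $k^*$ be the best arm of $\nu$, and put $H_i=G_i\cap\{a_{t_i}=k^*\}$. If $a_{t_i}=k^*$ under $\nu'$, then either the final answer is wrong or $\rho>t_i$. Hence $\PP'(H_i)\le\delta+B/t_i\le2B/t_i$ for $i\le m$. By \eqref{eq:first}, $\exp(D^2I_k(t_i))\le t_i/t_1$ on $H_i$. Lemma~\ref{lem:com} now gives $\PP(H_i)^2\le2B/t_1$.

Under $\nu$, we have $a_\tau=k^*$ and $\rho\le t_1$ except with probability at most $\delta+B/t_1$. If these hold and $N_k<m$, then some $H_i$ with $i\le m$ occurs.
\end{IEEEproof}

\subsection{Proofs of Proposition~\ref{prop:commit} and Theorem~\ref{thm:minimax}(a)}
Let $\nu=(\Delta,0,\dots,0)$. Choose $k\ne1$ with $\E N_k\le\E\eta/(K-1)\le2\E\eta/K$, and obtain $\nu'$ by adding $D=2\Delta$ to arm $k$. Both instances have gap $\Delta$.

For the proposition, correctness forces $\E\eta>0$, and we may assume that both expectations are finite. The event
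\[
G=\{\tau\le16\E\tau,\ a_\tau=1,\ N_k\le32\E\eta/K\}
\]
has $\PP(G)\ge3/4$ and $\PP'(G)\le\delta$. Lemma~\ref{lem:com} at time $16\E\tau$ gives
\[
\frac{2048\,\Delta^2\,\E\tau\,\E\eta}{K\sigma^2}\ge\ln\frac9{16\delta}\ge\frac12\ln\frac1\delta .
\]
The second claim follows from $\E\,\mathcal C\ge2\sqrt{c\,\E\tau\,\E\eta}$.

For the theorem, let $B\ge1$ be the supremum of $\E\cS$ over instances with gap $\Delta$, assumed finite. Put
\[
t=16B,\qquad m=\lfloor32B/(cK)\rfloor,\qquad \xi=\kappa\Delta^2/\sigma^2.
\]
Markov's inequality gives $\PP(N_k\le m)\ge15/16$. We show that each term of $\Phi$ is $O(B)$.

\emph{The terms $cK$ and $(\sigma/\Delta)\sqrt{cK}$.} The event $\{a_t=1,\ N_k(t)\le m\}$ has probability at least $3/4$ under $\nu$ and at most $3/16$ under $\nu'$. By Lemma~\ref{lem:com}, $4\Delta^2mt/\sigma^2\ge\ln3$. Thus $m\ge1$, so $B\ge cK/32$. The same inequality gives $2048B^2\ge cK\sigma^2/\Delta^2$.

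\emph{The term $(\sigma/\Delta)\sqrt{\ln K}$.} Run the policy up to round $t$ with all means zero. Some arm $j$ is posted in round $t$ with probability at most $1/K$. When the mean of arm $j$ is raised to $\Delta$, this probability is at least $3/4$. Since $I_j(t)\le t^2/\sigma^2$, Lemma~\ref{lem:com} gives $\Delta^2t^2/\sigma^2\ge\ln(9K/16)\ge(\ln K)/6$.

\emph{The $\ls$ term.} Apply Lemma~\ref{lem:check} with $m+1$ checkpoints and $t_1=32(m+1)^2B$. If $t_{m+1}\le B/\delta$, it gives $\PP(N_k\le m)<1/2$, a contradiction. Hence $y_i=t_i/B$ satisfies $y_{m+1}>1/\delta$. Moreover $B\le cK(m+1)/32\le\kappa m/16$, so
\[
y_{i+1}\le y_i\exp(4B\Delta^2y_i/\sigma^2)\le\exp\big((1+m\xi)y_i\big).
\]
By (L2) and (L1),
\[
\ls(1/\delta)\le m+\ls\big(64(m+1)^2(1+m\xi)\big)\le\ls\xi+O(m).
\]
Since $cKm\le32B$, this completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:minimax}(b)}
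For an arm $a$, put $g_a=\mu_a-\max_{k\ne a}\mu_k$. This equals $\Delta$ for the best arm and is negative for the others.

\begin{lemma}\label{lem:ko}
$\mathrm{Knockout}(n,h)$ uses at most $3Kn$ samples. If it starts after round $t$ and $0<J\le nt/\sigma^2$, then:
\begin{enumerate}
\item[(i)] for a fixed arm $a$ and $y\ge2/\sqrt J$, we have $\PP(w=a,\ M\ge g_a+y)\le2e^{-Jy^2/4}$;
\item[(ii)] if $J\Delta^2\ge64h$, we have $\PP(w\ne k^*\text{ or }M<\Delta/2)\le4e^{-J\Delta^2/64}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The sample count follows from $K_0=K$ and $K_r\le2K2^{-r}$ for $1\le r<R$. Define $Y_k^r$ for all arms, using unobserved rewards where necessary. It is Gaussian with mean $\mu_k$ and variance at most $1/(rJ)$.

For (i), let $k$ be a best arm other than $a$. The event implies $Y_a^r-Y_k^r\ge g_a+y$ for some $r$. Its probability is therefore at most $\sum_{r\ge1}e^{-rJy^2/4}\le2e^{-Jy^2/4}$.

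For (ii), call stage $r$ good if $Y_{k^*}^r\ge\mu_{k^*}-\Delta/4$ and fewer than $K_r$ other arms have $Y_k^r\ge\mu_{k^*}-3\Delta/4$. A good stage removes only arms below the latter threshold. So if all stages are good, then $w=k^*$ and $M\ge\Delta/2$. By the Gaussian tail bound and Markov's inequality, stage $r$ fails to be good with probability at most
\[
(1+K/K_r)e^{-rJ\Delta^2/32}\le2\cdot2^{rh}e^{-rJ\Delta^2/32}\le2e^{-rJ\Delta^2/64}.
\]
Summing over $r$ proves (ii).
\end{IEEEproof}

\emph{Step 1: the schedule is feasible.} If $s\ge\lambda$, then $h=1$, $n\le2s/\lambda$ and $R\le2\lambda$. Otherwise $n=1$, $h\le2\lambda/s$ and $R\le s$. Since $s\ge\kappa$, in both cases
\begin{equation}\label{eq:sched}
nR\le4s,\qquad cKn\le2s,\qquad n/h\ge s/(2\lambda).
\end{equation}
Also $v_1=32$, and $16v_i\le v_{i+1}\le16\cdot2^{v_i}$ for $i<\ell$. Level $i$ thus ends by round $5sv_i^3$, before the next level or epoch begins. Levels increase strictly within an epoch. Conditionally on the past, Lemma~\ref{lem:ko} applies to level $i$ with $J=J_i$.

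\emph{Step 2: correctness.} A wrong candidate has $g_a<0$. By Lemma~\ref{lem:ko}(i), it passes level $\ell$ of epoch $q$ with probability at most $2e^{-64L}\le2\delta e^{-64q}$. The sum over $q$ is less than $\delta$. Almost sure termination follows from Step 4.

\emph{Step 3: late failures are rare, whatever the gap.} Condition on the history up to the selection of $a$. We claim that
\begin{equation}\label{eq:late}
\PP(\text{level }j\text{ is reached and fails})\le2j\,e^{-16v_{j-1}}\qquad(2\le j\le\ell).
\end{equation}
Put $u=\max(v_{j-1},h)$. To reach level $j$, some level $i$ with $1\le i<j$ must return $w=a$ and $M\ge16\sqrt{u/J_i}$.

Suppose first that $g_a\le8\sqrt{u/J_{j-1}}$. Since $J_i\le J_{j-1}$, reaching level $j$ from level $i$ requires $M\ge g_a+8\sqrt{u/J_i}$. By Lemma~\ref{lem:ko}(i), this has probability at most $2e^{-16u}$ for each $i$, which gives \eqref{eq:late}.

Otherwise $a=k^*$, and
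\[
J_j\Delta^2>64u\,(v_j/v_{j-1})^2\ge1024\max(v_j,h).
\]
Level $j$ then passes whenever $w=k^*$ and $M\ge\Delta/2$. By Lemma~\ref{lem:ko}(ii), it fails with probability at most $4e^{-16v_j}$, which again gives \eqref{eq:late}.

\emph{Step 4: the epoch times.} Let $s_q$ be the value of $s$ in epoch $q$, with $s_q=0$ if that epoch is not reached. Failure at level $j$ multiplies $s$ by $5v_j^3\le5\cdot2^{12}8^{v_{j-1}}$. By \eqref{eq:late} and $v_{j-1}\ge j$, the levels $j\ge2$ contribute at most
\[
s_q\sum_{j\ge2}10j\,2^{12}(8e^{-16})^{j}\le s_q/4
\]
to the conditional mean of $s_{q+1}$. Level $1$ contributes at most $5\cdot2^{15}s_q$.

Now put $s^*=46\sigma\sqrt\lambda/\Delta$. If $s_q\ge s^*$, then \eqref{eq:sched} gives $J_0\Delta^2\ge1024h$, and hence $J_1\Delta^2\ge1024\max(v_1,h)$. Applying Lemma~\ref{lem:ko}(ii) to levels $0$ and $1$ shows that level $1$ fails with probability at most $8e^{-16}$. Its contribution is then at most $s_q/4$. Therefore
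\[
\E s_{q+1}\le\tfrac12\E s_q+2^{18}\,\E\big[s_q\mathbf 1\{s_q<s^*\}\big].
\]
The nonzero $s_q$ at least double, so those below $s^*$ sum to at most $2s^*$. Summing over finitely many $q$, rearranging and passing to the limit, we find that $\Sigma=\sum_qs_q$ satisfies
\begin{equation}\label{eq:sigma}
\E\Sigma\le2\lceil\kappa\rceil+2^{20}s^*=O(\Phi).
\end{equation}
In particular, there is almost surely a last epoch $Q$. We have $\rho\le5s_Q\le5\Sigma$.

\emph{Step 5: the sampling cost.} Level $i$ costs at most $3cKn/v_i+3cK$. By \eqref{eq:sched}, the first terms total at most $12\Sigma$ over all epochs. An epoch $q$ that fails at level $j$ runs at most $j+1\le v_j$ levels, so its second terms total at most $s_{q+1}$. It remains to bound $cK\,\E V$, where $V$ is the number of levels run in epoch $Q$.

Let $Z'$ be the value of $Z$ at level $1$ of that epoch. Every level $i\notin\{0,1,\ell\}$ that is run has $Z'/256<v_i<L$. For $i+1<\ell$ we have $v_{i+1}/2=8\cdot2^{v_i}\ge e^{v_i/2}$, so these levels have distinct values of $\ls(v_i/2)$. By (L1), $\ls L\le\ls(1/\delta)+Q$. Hence
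\begin{equation}\label{eq:V}
V\le4+Q+\big(\ls(1/\delta)-\ls(Z'/512)\big)_+ .
\end{equation}

Recall that $\xi=\kappa\Delta^2/\sigma^2$. In epoch $q$ we have $s_q\ge q\kappa$, and so $J_1\Delta^2\ge q\xi$. Level $1$ can pass with $Z<\xi/4$ only if $J_1\Delta^2>1024h$ and $M<\Delta/2$. The first condition is determined at the start of the epoch, so Lemma~\ref{lem:ko}(ii) gives
\[
\PP(Z'<\xi/4)\le\sum_{q\ge1}4e^{-q\xi/64}\le256/\xi .
\]
Combining this with \eqref{eq:V}, (L1) and $\ls\xi\le\xi$, we obtain
\[
\E V\le O(1)+\E Q+\big(\ls(1/\delta)-\ls\xi\big)_+ .
\]
Finally $cKQ\le s_Q\le\Sigma$, so \eqref{eq:sigma} yields $\E\cS=O(\Phi)$.\hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:general} and \ref{thm:exact}}
\begin{lemma}\label{lem:Lambda}
Fix $d>0$.
\begin{enumerate}
\item[(i)] As $T\to\infty$, we have $\Lambda_d(T)=\Theta(\Lambda(T))$, $\Lambda_d(T)=O(\ln T)$ and $\Lambda_d(4T)=\Lambda_d(T)+O(1)$.
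\item[(ii)] If $p(t)=t^\alpha/\sigma^2$ with $\alpha>0$, then $\Lambda_d(T)=\ls T+O(1)$.
\item[(iii)] Under any policy, arm $k$ is sampled in at most $\Lambda_d(T)+1$ rounds $t\le T$ that satisfy $dI_k(t-1)\le\ln t$.
\item[(iv)] If $t_1\ge1$, $t_{i+1}=t_ie^{dp(t_i)}$ and $m=\Lambda_d(T)-\Lambda_d(t_1)\ge1$, then $t_m<T$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The quantity $f_d(x)$ increases in $x$ and in $d$, and it is at least $x+dp(1)$. Also $f_d^{\,j}\ge f_{jd}$ for integers $j\ge1$, so $\Lambda_{jd}\le\Lambda_d\le j\Lambda_{jd}$. These facts give (i). For (ii), we have $e^{\alpha x/2}\le f_d(x)\le e^{(\alpha+1)x}$ for large $x$. Thus $\ls f_d^{\,n}(0)=n+O(1)$ by (L2) and (L3).

Each round counted in (iii) has $dI_k(t)\ge f_d(dI_k(t-1))$. At the $n$th such round, therefore, $f_d^{\,n-1}(0)\le dI_k(t-1)\le\ln T$, which forces $n-1\le\Lambda_d(T)$. For (iv), monotonicity gives $\ln t_m=f_d^{\,m-1}(\ln t_1)\le f_d^{\,\Lambda_d(T)-1}(0)<\ln T$.
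\end{IEEEproof}

\begin{lemma}\label{lem:conf}
Let $\mathcal E_t(\epsilon)$ be the event that $4W_k(t)^2\le\beta(t,\epsilon)I_k(t)$ for all $k$. Under any policy, it fails with probability at most $\epsilon/(2t^3)$.
\end{lemma}
\begin{IEEEproof}
Write $\beta=\beta(t,\epsilon)$. For fixed $k$ and $b>0$, \eqref{eq:mart} and Markov's inequality give
\[
\PP\big(4W_k(t)^2>\beta I_k(t),\ b\le I_k(t)\le2b\big)\le2e^{-\beta/16}.
\]
An unsampled arm satisfies the condition trivially. If arm $k$ was last sampled in round $s\le t$, then $p(s)\le I_k(t)\le tp(s)$. A union bound over the $K$ arms and the $t^2$ values $b=jp(s)$, $1\le j,s\le t$, completes the proof.
\end{IEEEproof}

\emph{Upper bounds.} SWD samples in round $1$. On $\mathcal E_t(\epsilon)$, every estimate is within $\frac12\sqrt{\beta(t,\epsilon)/I(t)}$ of its mean. On this event, $Z_t>\beta(t,\epsilon)$ implies that the empirically best arm is $k^*$. Summing Lemma~\ref{lem:conf} over $t$, with $\epsilon=\delta$ and with $\epsilon=\gamma$, proves both error guarantees.

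Let $T_0$ be the last round at which $\mathcal E_t(\gamma)$ fails, or $0$ if there is none. Then $\E T_0\le\sum_t\gamma/(2t^2)\le1$. For $t>T_0$, each of the two largest estimates is within the same radius of the corresponding ordered mean, so
\begin{equation}\label{eq:Z}
\Delta\sqrt{I(t)}\le\sqrt{Z_t}+\sqrt{\beta(t,\gamma)}.
\end{equation}
Hence there is a constant $d>0$ such that
\begin{equation}\label{eq:doubt}
dI(t-1)\le\ln t\qquad\text{in every doubtful round }t\ge T_0+2.
\end{equation}
Choose an integer $u_0$ with $d(u-1)p(1)>\ln(2u)$ for all $u\ge u_0$. Put $U=\max(T_0+1,u_0)$, so that $\E U=O(1)$. By \eqref{eq:doubt}, for an integer $u\ge U$, the rounds $u+1,\dots,2u$ cannot all be played and doubtful. We use this twice.

First take $u=U$. Either $\tau\le2U$, or some round $t\in(U,2U]$ is not doubtful. In the latter case $k^*$ is posted in round $t-1>T_0$ and is never replaced. Thus $\rho\le2U$.

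Next, every round $t\ge1/\delta$ that is played is doubtful, because $Z_{t-1}\le\beta(t-1,\delta)\le2\beta(t,\gamma)$. Taking $u=\max(U,\lceil1/\delta\rceil)$ gives $\tau\le\max(2U,4/\delta)$. In particular, SWD terminates.

Now consider the rounds in $(2U,\tau]$, all of which are at most $4/\delta$. By \eqref{eq:doubt} and Lemma~\ref{lem:Lambda}(iii), at most $\Lambda_d(4/\delta)+1$ of them are doubtful. For $2U<t<\tau$, \eqref{eq:Z} gives $\Delta^2I(t)\le4\beta(t,\delta)=O(\ln(1/\delta))$. So only $O(1)$ of these rounds have $p(t)\ge\ln(1/\delta)$. Consequently,
\[
\E\rho=O(1),\qquad \E\eta\le K\Lambda_d(1/\delta)+O(1),\qquad
\E\tau\le\inf\{t:p(t)\ge\ln(1/\delta)\}+O(1).
\]
Parts (i) and (ii) of Lemma~\ref{lem:Lambda} give the upper bounds in both theorems.

\emph{Lower bounds.} Fix an instance $\nu$ and an arm $k$. If $k\ne k^*$, take $D=2\Delta_k$. If $k=k^*$ and the second-best arm is unique, take $D=-2\Delta$. In either case $\nu'$ is an instance with a different best arm.

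Write $d=D^2$ and $A=\Lambda(1/\delta)$. By hypothesis, $\E\rho\le B$ on both instances for some $B$ with $1\le B=O(A)$. Take $t_1=BA^4$ and $m=\Lambda_d(1/\delta)-\Lambda_d(t_1)$. By Lemma~\ref{lem:Lambda}(i), $\Lambda_d(t_1)=O(\ln A)$ and $m=\Theta(A)$. By Lemma~\ref{lem:Lambda}(iv), $t_m<1/\delta\le B/\delta$. Lemma~\ref{lem:check} therefore gives
\[
\E N_k\ge m\big(1-\delta-A^{-4}-\sqrt2\,mA^{-2}\big)=m-O(1).
\]
This proves Theorem~\ref{thm:general}(b). For polynomial $p$, Lemma~\ref{lem:Lambda}(ii) and (L1) give $m\ge\ls(1/\delta)-\ls\ls(1/\delta)-O(1)$. Summing over all $K$ arms completes the proof of Theorem~\ref{thm:exact}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:regret}}
Fix $k\ne k^*$. For the upper bound, define $T_0$ as above with $\gamma=1/2$. In a round $t>\max(T_0+1,K)$, the index of $k^*$ is at least $\mu_{k^*}$, and the index of $k$ is at most $\mu_k+\sqrt{\beta(t,1/2)/I_k(t-1)}$. A pull of $k$ thus implies $dI_k(t-1)\le\ln t$ for a constant $d>0$. Lemma~\ref{lem:Lambda}(iii) gives $\E N_k(T)\le\Lambda_d(T)+O(1)$.

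For the lower bound, obtain $\nu'$ by adding $D=2\Delta_k$ to arm $k$. Consistency and Markov's inequality give $\PP'(N_k(t)<t/2)\le C't^{-1/2}$ for $t\ge4$ and some constant $C'$. Now put $d=4D^2$ and $t_{i+1}=t_ie^{dp(t_i)}$. These checkpoints grow at least geometrically, so $i\le t_i/2$ for all $i$ once $t_1$ is large. By \eqref{eq:first}, $\exp(D^2I_k(t_i))\le t_i^{1/4}$ on $G_i$. Lemma~\ref{lem:com} gives $\PP(G_i)\le\sqrt{C'}\,t_i^{-1/8}$.

Given $\epsilon>0$, choose $t_1$ so large that these probabilities sum to at most $\epsilon$. With probability at least $1-\epsilon$, we then have $N_k(t_i)\ge i$ for all $i$. By Lemma~\ref{lem:Lambda}(iv),
\[
\E N_k(T)\ge(1-\epsilon)\big(\Lambda_d(T)-\Lambda_d(t_1)\big).
\]
Multiply both bounds by $\Delta_k$, sum over $k$, and apply parts (i) and (ii) of Lemma~\ref{lem:Lambda}. Since $\epsilon$ is arbitrary, the theorem follows.\hfill$\blacksquare$

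\section{Conclusions and Future Work}
With variance $\sigma^2/t$, error probability $\delta$ costs order $\sqrt{\ln(1/\delta)}$ when the answer is irrevocable, and order $\ls(1/\delta)$ when it may be revised. In the second case we found the minimax cost up to universal constants, as well as the exact leading term. For other variance schedules, a single recursion gives the optimal order of both the settling cost and the regret.

Theorem~\ref{thm:minimax} is a worst-case statement over instances with a given gap, and its analogue for a full profile of gaps remains open. It would also be interesting to find the leading constants for slowly decaying variances. There $\Lambda_d$ can depend on $d$ to first order, so the allocation of samples among the arms should matter.

\begin{thebibliography}{99}
\bibitem{source} T. Roychowdhury, K. S. Reddy, K. P. Jagannathan, and S. Moharir, ``Fixed-confidence best arm identification with decreasing variance,'' arXiv:2502.07199, 2025.
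\bibitem{kcg} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol. 17, 2016.
\bibitem{akl} P. M. Aronow, N. Kallus, and P. Lopatto, ``A positive resolution of the gap-entropy conjecture,'' arXiv:2609.10529, 2026.
\bibitem{ksj} J. Katz-Samuels and K. Jamieson, ``The true sample complexity of identifying good arms,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{jdk} M. Jourdan, R. Degenne, and E. Kaufmann, ``An $\varepsilon$-best-arm identification algorithm for fixed-confidence and beyond,'' arXiv:2305.16041, 2023.
\bibitem{karnin} Z. Karnin, ``Verification based solution for structured MAB problems,'' in \emph{Proc. NeurIPS}, 2016.
\bibitem{emm} E. Even-Dar, S. Mannor, and Y. Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol. 7, 2006.
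\bibitem{kks} Z. Karnin, T. Koren, and O. Somekh, ``Almost optimal exploration in multi-armed bandits,'' in \emph{Proc. ICML}, 2013.
\bibitem{aaak} A. Agarwal, S. Agarwal, S. Assadi, and S. Khanna, ``Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons,'' in \emph{Proc. COLT}, 2017.
\bibitem{lr} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
\bibitem{zg} D. Zhou and Q. Gu, ``Computationally efficient horizon-free reinforcement learning for linear mixture MDPs,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{zhao} H. Zhao, T. Jin, W. Wang, V. Y. F. Tan, P. Xu, and Q. Gu, ``Breaking the total variance barrier: Sharp sample complexity for linear heteroscedastic bandits with fixed action set,'' arXiv:2607.23679, 2026.
\bibitem{lt} J. Lumbreras and M. Tomamichel, ``Linear bandits with polylogarithmic minimax regret,'' arXiv:2402.12042, 2024.
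\bibitem{acf} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.}, vol. 47, 2002.
\end{thebibliography}

\end{document}
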